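# Exact Embedding of Nonexpansive Iterations in a Single Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an iteration $x_n=T_nx_{n-1}$ of nonexpansive mappings in a Hilbert space $H$, on a set of starting points whose orbits are uniformly bounded. Let $0=k_0<k_1<\cdots$ be integers with gaps at least $7$. If $\sum 1/(k_n-k_{n-1})<\infty$, we construct one smooth convex function on $H\oplus H\oplus\mathbf R^3$ whose gradient method has first component $x_n$ at time $k_n$, for all $n$ and all these starting points. The function can be chosen bounded below if $\sum 1/(\sqrt{k_n}-\sqrt{k_{n-1}})<\infty$. Each condition is necessary if all such iterations are to be embedded, even when constraints and arbitrary auxiliary spaces are allowed. We also characterize the individual sequences that can be embedded when the objective attains its minimum, and we give a strongly convergent viscosity sequence that cannot.

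## 1. Introduction

Throughout, $H$ and $E$ are real Hilbert spaces, and $P_D$ is the metric projection onto a nonempty closed convex set $D$. A mapping $T$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ on its domain. Let $f:E\to\mathbf R$ be convex with an $L$-Lipschitz gradient. The gradient-projection algorithm (GPA) for minimizing $f$ over $D\subset E$ is

$$z_j=P_D\bigl(z_{j-1}-\lambda\nabla f(z_{j-1})\bigr),\qquad z_0\in D,\quad 0<\lambda<2/L. \tag{1}$$

We call its simplest case, with $D=E$ and $\lambda=L=1$, the *gradient method*:

$$z_j=z_{j-1}-\nabla f(z_{j-1}). \tag{2}$$

Xu [1] analyzed (1) through the fact that its step is an averaged mapping. This allows the step to be combined with other nonexpansive operations. For example, the scheme of Ceng, Xu, and Wen [2] combines regularized gradient steps with a viscosity term, an equilibrium resolvent, finitely many nonexpansive mappings, and a relaxed strict pseudocontraction, with parameters that vary along the iteration.

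Such schemes appear much more general than (1): their operators change at each step, need not come from gradients, and need not decrease any objective. In this paper we determine how large the difference is once auxiliary variables are allowed. We ask whether a given iteration can be read off exactly, by a fixed linear map at prescribed times $k_n$, from the GPA for one fixed problem. The same problem must serve for all starting points and all $n$.

For iterations with uniformly bounded orbits, and for times with $k_n-k_{n-1}\ge7$, Theorems 12 and 13 give the following answer.

| Objective | Every iteration can be embedded if and only if | Case $k_n-k_{n-1}\asymp n^{a-1}$ |
|---|---|---|
| smooth and convex | $\sum (k_n-k_{n-1})^{-1}<\infty$ | $a>2$ |
| also bounded below | $\sum(\sqrt{k_n}-\sqrt{k_{n-1}})^{-1}<\infty$ | $a>4$ |
| also attains its minimum | never | no $a$ |

The embeddings use only (2), in the space $H\oplus H\oplus\mathbf R^3$, with a starting point that depends linearly on $x_0$. The necessity statements hold for (1) in any Hilbert space. For the last row, Theorem 15 identifies exactly which individual sequences can be embedded.

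The closest earlier results that we know concern one mapping or one curve. Azagra, Le Gruyer, and Mudarra [3] represent a Lipschitz mapping as a partial gradient of a smooth convex function on a product space. Goujon [4] and Murari, Furuya, and Schönlieb [5] approximate nonexpansive mappings on compact Euclidean sets by networks with nonexpansive layers, which vary from one layer to the next. Durand-Cartagena and Lemenant [6] realize a sufficiently regular, strongly self-contracted curve in $\mathbf R^d$ as a convex gradient trajectory. Our formulation is modeled on the linear dilation theorem of Sz.-Nagy [7].

Our construction borrows three ideas: Rockafellar's construction of a convex function from its subgradients [8], the path $(x\cos t,Tx\sin t)$ of Alexander [9] (see also [10]), and the small loss of length in a rotation made of many short steps, as in Hundal's example [11]. The main difficulty is to make infinitely many different steps come from one convex function, at the optimal speed.

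## 2. Preliminaries

A *schedule* is a sequence of integers $0=k_0<k_1<\cdots$. We always write $m_n=k_n-k_{n-1}$.

**Definition 1.** A *bounded nonexpansive iteration* on a nonempty set $C\subset H$ is a sequence of mappings $X_n:C\to H$ such that $X_0x=x$, $\sup_{n,x}\|X_nx\|<\infty$, and

$$\|X_nx-X_ny\|\le\|X_{n-1}x-X_{n-1}y\|,\qquad x,y\in C,\ n\ge1. \tag{3}$$

The basic example is $X_n=T_n\cdots T_1$ with nonexpansive $T_n$.

**Definition 2.** The iteration is *embedded* in the GPA (1) along $\{k_n\}$ if there are a bounded linear map $\Pi:E\to H$ and starting points $z_0(x)\in D$ such that $\Pi z_{k_n}(x)=X_nx$ for all $x\in C$ and $n\ge0$. Taking $C$ to be a singleton defines the embedding of one sequence. The GPA is *solvable* if $f$ attains its minimum over $D$.

**Definition 3** (see [12, 13]). A sequence $\{y_n\}$ is *self-contracted* if $\|y_n-y_l\|\le\|y_{n-1}-y_l\|$ whenever $1\le n\le l$.

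**Proposition 4** (see [14]). *Let $g$ be proper, convex, and lower semicontinuous on $E$, and let $f(z)=\min_y\{g(y)+\frac12\|z-y\|^2\}$. Then $f$ is convex, has a $1$-Lipschitz gradient, and has the same infimum and minimizers as $g$. Moreover, $z'=z-\nabla f(z)$ if and only if $z-z'\in\partial g(z')$.*

**Proposition 5** (see [1, 14]). *In the setting of (1), put $G=P_D(I-\lambda\nabla f)$, $F=\lambda f$, and $\gamma=1/(2-\lambda L)$.*

(i) *$\|\nabla F(z)-\nabla F(y)\|^2\le\lambda L\langle\nabla F(z)-\nabla F(y),z-y\rangle$.*

(ii) *The fixed points of $G$ are the minimizers of $f$ over $D$. The mapping $G$ is $(2+\lambda L)/4$-averaged, and hence*
$$\|(I-G)z-(I-G)y\|^2\le4\gamma\bigl(\|z-y\|^2-\|Gz-Gy\|^2\bigr).$$

(iii) *$F(z)-F(Gz)\ge(1-\lambda L/2)\|z-Gz\|^2$ for $z\in D$.*

For an orbit of (1) we write

$$V_j=z_{j-1}-z_j,\quad N_j=\|V_j\|^2,\quad F_j=F(z_j),\quad e_j=\gamma(N_j-N_{j+1}).$$

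Since $G$ is nonexpansive, $N_j$ is nonincreasing. Thus $e_j\ge0$ and $\sum e_j<\infty$.

**Lemma 6.** *For $j\ge1$ and $y\in D$,*

$$F(y)\ge F_j+\langle V_j,y-z_j\rangle-e_j. \tag{4}$$

*Equivalently,*

$$\|z_{j-1}-y\|^2-\|z_j-y\|^2\ge N_j+2F_j-2F(y)-2e_j. \tag{5}$$

*Proof.* Put $b_j=\langle\nabla F(z_{j-1})-\nabla F(z_j),V_j\rangle$. The projection inequality and two uses of convexity give

$$\langle V_j,y-z_j\rangle\le\langle\nabla F(z_{j-1}),y-z_j\rangle\le F(y)-F_{j-1}+\langle\nabla F(z_{j-1}),V_j\rangle\le F(y)-F_j+b_j.$$

By Proposition 5(i),

$$N_{j+1}\le\|V_j-\nabla F(z_{j-1})+\nabla F(z_j)\|^2\le N_j-(2-\lambda L)b_j.$$

Hence $b_j\le e_j$. □

The next lemma specializes Rockafellar's construction [8]; compare the interpolation conditions in [15].

**Lemma 7.** *Let $z_j:C\to E$, $j\ge0$, be mappings, and put $V_j=z_{j-1}-z_j$. Suppose that $N_j=\|V_j(x)\|^2$ is independent of $x$ for each $j\ge2$, and that*

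$$\langle V_j(x),z_j(x)-z_l(y)\rangle\ge\sum_{i=j+1}^lN_i,\qquad 1\le j\le l,\quad x,y\in C. \tag{6}$$

*Then there is one convex function $f$ with a $1$-Lipschitz gradient for which every sequence $\{z_j(x)\}$ satisfies (2). If $\sum_{j\ge2}N_j<\infty$, then $f$ can be chosen bounded below.*

*Proof.* Taking $l=j+1$ and $y=x$ in (6) shows, by Cauchy–Schwarz, that $N_2\ge N_3\ge\cdots$. For $j\ge1$ put

$$\psi_j=-\sum_{i=2}^jN_i,\qquad g_{j,x}(z)=\psi_j+\langle V_j(x),z-z_j(x)\rangle.$$

We claim that $g_{j,x}(z_l(y))\le\psi_l$ for every $l\ge1$. For $l\ge j$ this is (6). For $l<j$, the case of (6) with equal indices gives

$$\langle V_j(x),z_l(y)-z_j(x)\rangle\le\sum_{i=l+1}^j\langle V_j(x),V_i(y)\rangle\le\sum_{i=l+1}^jN_i=\psi_l-\psi_j.$$

Therefore $g=\sup_{j,x}g_{j,x}$ is proper, convex, and lower semicontinuous, with $g(z_j(x))=\psi_j$ and $V_j(x)\in\partial g(z_j(x))$. If $\sum N_j<\infty$, these properties persist when $g$ is replaced by $\max\{g,\lim_j\psi_j\}$. Now apply Proposition 4. □

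## 3. Main Results

We assemble the embedding from finite pieces that satisfy (6) up to a quadratic error. One additional real coordinate will then absorb all the errors, including those between different pieces.

**Definition 8.** A *block* of length $K$ and size $\delta>0$ is a list of mappings $Y_0,\dots,Y_K:C\to E$ with two properties. First, each $v_j=Y_{j-1}-Y_j$ has constant norm on $C$, at most $\delta$. Second,

$$\langle v_j(x),Y_j(x)-Y_l(y)\rangle\ge\sum_{i=j+1}^l\|v_i\|^2-\frac{\delta^2(l-j)^2}{K} \tag{7}$$

for $1\le j\le l\le K$ and $x,y\in C$.

A block of size $\delta$ is also a block of every larger size.

**Lemma 9.** *Let $U,W:C\to E$ each have constant norm, at most $R>0$. Suppose that*

$$\langle Ux,Wy\rangle=0,\qquad\|Wx-Wy\|\le\min\{\|Ux-Uy\|,\Delta\},\qquad x,y\in C.$$

*Let $K\ge3$, $3/K\le\varepsilon\le1$, and $0<K\theta\le\pi/2$. Put $r=1-\varepsilon/K$. Then*

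$$Y_j=r^j(\cos j\theta\;U+\sin j\theta\;W),\qquad0\le j\le K,$$

*is a block of size $\delta$, where $\delta^2=(27R^2+9\Delta^2/\varepsilon)/K^2$.*

*Proof.* Let $\zeta=re^{\mathrm i\theta}$ and $\omega_j=\zeta^{j-1}(1-\zeta)$. Then

$$Y_j=(\operatorname{Re}\zeta^j)U+(\operatorname{Im}\zeta^j)W,\qquad v_j=(\operatorname{Re}\omega_j)U+(\operatorname{Im}\omega_j)W.$$

By orthogonality, $v_j$ has constant norm. Since $|1-\zeta|\le3/K$, we have $\|v_j\|\le3R/K\le\delta$ and $\|v_j-v_{j+1}\|\le9R/K^2$. With $t=l-j$, it follows that

$$\langle v_j(x),Y_j(x)-Y_l(x)\rangle-\sum_{i=j+1}^l\|v_i\|^2=\sum_{i=j+1}^l\langle v_j(x)-v_i(x),v_i(x)\rangle\ge-\frac{27R^2t^2}{K^3}. \tag{8}$$

Constancy of the norm gives $\langle Ux,Ux-Uy\rangle=\frac12\|Ux-Uy\|^2$, and likewise for $W$. Thus

$$2\langle v_j(x),Y_l(x)-Y_l(y)\rangle=\operatorname{Re}\omega_j\operatorname{Re}\zeta^l\,\|Ux-Uy\|^2+\operatorname{Im}\omega_j\operatorname{Im}\zeta^l\,\|Wx-Wy\|^2.$$

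The numbers $r^j\cos j\theta$, $0\le j\le K$, are nonnegative and nonincreasing, so the first coefficient is nonnegative. The right side is therefore at least

$$\operatorname{Re}(\omega_j\bar\zeta^{\,l})\,\|Wx-Wy\|^2=r^{j+l-1}(\sigma\cos t\theta-\sin\theta\sin t\theta)\,\|Wx-Wy\|^2,$$

where $\sigma=\cos\theta-r$. The assumptions give $\varepsilon/(2K)\le\sigma\le1/K$ and $\theta\le2/K$. Hence

$$\sigma\cos t\theta-\sin\theta\sin t\theta\ge\sigma-\sigma t\theta-t\theta^2\ge\sigma-\frac{6t}{K^2}\ge-\frac{9t^2}{\sigma K^4}\ge-\frac{18t^2}{\varepsilon K^3}.$$

Consequently $\langle v_j(x),Y_l(x)-Y_l(y)\rangle\ge-9\Delta^2t^2/(\varepsilon K^3)$. Adding (8) proves (7). □

**Lemma 10.** *Let $Y_0,Y_1,\dots$ be a concatenation of blocks of lengths $K_p$ and sizes $\delta_p$, $p\ge1$, each beginning where the preceding one ends. The very first step $v_1$ need not have constant norm. If $\sum\delta_p^2<\infty$, then there are numbers $\tau_j$, with $\tau_0=0$, such that all the sequences $(Y_j(x),\tau_j)$ are orbits of one gradient method on $E\oplus\mathbf R$. Its objective can be chosen bounded below if*

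$$\sum_p(K_1+\dots+K_p)\,\delta_p^2<\infty. \tag{9}$$

*Proof.* If step $j$ is the $s$th step of block $p$, define $w_j>0$ by

$$w_j^2=6\Bigl[\Bigl(2-\frac{s}{K_p}\Bigr)\delta_p^2+3\sum_{q>p}\delta_q^2\Bigr].$$

Put $\tau_j=-\sum_{i\le j}w_i$ and $z_j=(Y_j,\tau_j)$. Then $V_j=(v_j,w_j)$, and (6) becomes

$$\langle v_j(x),Y_j(x)-Y_l(y)\rangle-\sum_{i=j+1}^l\|v_i\|^2+\sum_{i=j+1}^l(w_j-w_i)w_i\ge0. \tag{10}$$

Let step $j$ belong to block $p$. If $i>j$ belongs to the same block, then $w_i\le w_j\le2w_i$, so

$$(w_j-w_i)w_i\ge\frac{w_j^2-w_i^2}{3}=\frac{2\delta_p^2(i-j)}{K_p}.$$

Summing and using (7) proves (10) for all $l$ up to the end of block $p$.

Each further index $i$, belonging to a block $q>p$, adds to the left side of (10) the quantity

$$\langle v_j(x),v_i(y)\rangle-\|v_i\|^2+(w_j-w_i)w_i\ge(w_j-w_i)w_i-(\delta_p+\delta_q)\delta_q.$$

Here $w_j^2-w_i^2\ge6(\delta_p^2+\delta_q^2)$ and $w_i^2\ge6\delta_q^2$. If $w_j\le2w_i$, then $(w_j-w_i)w_i\ge2(\delta_p^2+\delta_q^2)$. Otherwise,

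$$(w_j-w_i)w_i\ge\tfrac12w_jw_i\ge3\delta_q\sqrt{\delta_p^2+\delta_q^2}.$$

In both cases the added quantity is nonnegative. This proves (10) for every $l\ge j$.

Finally, $\|V_j\|^2\le18\sum_{q\ge p}\delta_q^2$ throughout block $p$, so (9) implies $\sum N_j<\infty$. Lemma 7 completes the proof. □

The lower bound for objectives that are bounded below rests on the following estimate. It says that the difference of two orbits can turn only if it becomes shorter or the orbits slow down.

**Lemma 11.** *Let $z_j$ and $\tilde z_j$ be two orbits of (1). Put $u_j=z_j-\tilde z_j$, $M_j=N_j+\tilde N_j$, and $\Gamma=2(1+3\gamma)$. Then, for $1\le a<b$,*

$$\|u_a-u_b\|^2\le\|u_a\|^2-\|u_b\|^2+\Gamma(b-a)^2(M_a-M_{b+1}). \tag{11}$$

*Proof.* All sums in this proof run over $a<j\le b$. Put $h=b-a$ and $S=\sum(N_j+2F_j-2e_j)$. Summing (5), first with $y=z_a$ and then with $y=\tilde z_b$, gives

$$\|z_a-z_b\|^2\le2hF_a-S,\qquad\|z_a-\tilde z_b\|^2-\|u_b\|^2\ge S-2h\tilde F_b.$$

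The same estimates hold with the orbits exchanged. Substitute all four in the identity

$$\|u_a-u_b\|^2=\|z_a-z_b\|^2+\|\tilde z_a-\tilde z_b\|^2-\|z_a-\tilde z_b\|^2-\|\tilde z_a-z_b\|^2+\|u_a\|^2+\|u_b\|^2.$$

We obtain

$$\|u_a-u_b\|^2\le\|u_a\|^2-\|u_b\|^2+2[h(F_a+F_b)-S]+2[h(\tilde F_a+\tilde F_b)-\tilde S]. \tag{12}$$

Let $d_j=F_{j-1}-F_j$. Apply (4) at index $j$ with $y=z_{j-1}$, and at index $j-1$ with $y=z_j$. This gives $N_j-e_j\le d_j\le N_{j-1}+e_{j-1}$. Hence

$$|d_j-N_b|\le(1+\gamma)(N_a-N_{b+1}),\qquad a<j\le b.$$

Summation by parts yields $h(F_a+F_b)-2\sum F_j=\sum(a+b+2-2j)d_j$. These weights have sum $h$ and absolute values at most $h$. Therefore

$$\begin{aligned}h(F_a+F_b)-S&=\sum(a+b+2-2j)(d_j-N_b)-\sum(N_j-N_b)+2\sum e_j\\&\le(1+3\gamma)h^2(N_a-N_{b+1}).\end{aligned}$$

Using this for both orbits in (12) proves (11). □

For a schedule, define

$$s_1=\sum_{n\ge1}\frac1{k_n-k_{n-1}},\qquad s_2=\sum_{n\ge1}\frac1{\sqrt{k_n}-\sqrt{k_{n-1}}}.$$

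The $n$th term of $s_2$ lies between $\sqrt{k_n}/m_n$ and $2\sqrt{k_n}/m_n$.

**Theorem 12.** *Let $\{k_n\}$ be a schedule with $m_n\ge7$ for all $n$ and $s_1<\infty$. There is a number $\mu>0$, with $1+\mu^2\le e^{144s_1}$, for which the following holds.*

*For every bounded nonexpansive iteration $\{X_n\}$ on $C\subset H$, there is a convex function $f$ on $H\oplus H\oplus\mathbf R^3$ with a $1$-Lipschitz gradient such that the gradient method (2), started at $z_0(x)=(x,\mu x,0)$, satisfies*

$$\Pi z_{k_n}(x)=X_nx,\qquad\|z_{k_n}(x)-z_{k_n}(y)\|\le\sqrt{1+\mu^2}\,\|X_nx-X_ny\| \tag{13}$$

*for all $n\ge0$ and $x,y\in C$. Here $\Pi$ is the projection onto the first factor.*

*If $s_2<\infty$, the same statement holds with $f$ bounded below and $1+\mu^2\le e^{144s_2}$.*

*Proof.* Rescaling the space, and replacing $f$ by $c^2f(\cdot/c)$, reduces the proof to the case $\|X_nx\|\le1$. For the first and second assertions, respectively, put

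$$\varepsilon_n=\min\{1,9/m_n\}\qquad\text{or}\qquad\varepsilon_n=\min\{1,9\sqrt{k_n}/m_n\}. \tag{14}$$

Set $\varepsilon_0=0$ and $\eta_n=\varepsilon_n+\varepsilon_{n+1}$. Write $m_1-1=K_1+K_1'$ and $m_n=K_n+K_n'$ for $n\ge2$, with the two integer parts as equal as possible. Both parts are at least $\max\{3,m_n/3\}$. Thus either can serve as $K$ in Lemma 9 with $\varepsilon=\varepsilon_n$.

*Step 1: lifting to spheres.* Define mappings from $C$ into $H'=H\oplus\mathbf R$ by

$$A_0x=\frac{(x,\eta_0^{-1/2})}{\sqrt{1+\eta_0\|x\|^2}},\qquad A_nx=\Bigl(X_nx,\sqrt{1+\eta_n^{-1}-\|X_nx\|^2}\Bigr)\quad(n\ge1).$$

Each has constant norm, and $\|A_{n-1}\|^2,\|A_n\|^2\le2/\varepsilon_n$. For $n\ge1$, the last coordinate of $A_nx$ is a $\sqrt{\eta_n}$-Lipschitz function of $X_nx$. Hence

$$\|X_nx-X_ny\|\le\|A_nx-A_ny\|\le\sqrt{1+\eta_n}\,\|X_nx-X_ny\|\le4. \tag{15}$$

For $p=(\sqrt{\eta_0}\,x,1)$ and $q=(\sqrt{\eta_0}\,y,1)$ we have $\|p\|^2\|q\|^2-\langle p,q\rangle^2\ge\eta_0\|x-y\|^2$. The distance between two unit vectors is at least the sine of their angle, so $\|A_0x-A_0y\|\ge\|x-y\|/(1+\eta_0)$. Together with (3) and (15), this gives, for all $n\ge1$,

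$$\|A_nx-A_ny\|\le L_n\|A_{n-1}x-A_{n-1}y\|,\qquad L_n=(1+\eta_{n-1})(1+\eta_n). \tag{16}$$

*Step 2: the states at the scheduled times.* Put

$$\rho_n=(1-\varepsilon_n/K_n)^{K_n},\qquad\rho_n'=(1-\varepsilon_n/K_n')^{K_n'},\qquad a_n=\prod_{i>n}\frac{L_i}{\rho_i\rho_i'}.$$

Since $\rho_n,\rho_n'\ge e^{-2\varepsilon_n}$, we have $a_0\le\exp(8\sum\varepsilon_n)<\infty$. The numbers $a_n$ decrease strictly to $1$. Let $\varphi_n=\arccos(1/a_n)\in(0,\pi/2)$ and $\mu=\tan\varphi_0$. Then $1+\mu^2=a_0^2$, which gives the stated bounds on $\mu$.

For $b\in H'$, write $b[\varphi]=(b\cos\varphi,b\sin\varphi)\in H'\oplus H'$. Define

$$Z_n=a_nA_n[\varphi_n].$$

For $n\ge1$, the first $H$-component of $Z_n(x)$ is $X_nx$.

*Step 3: joining the states.* Start at $Y_0(x)=a_0(x,\eta_0^{-1/2})[\varphi_0]$ and put $Y_1=Z_0$. The point $Y_1(x)$ is the projection of $Y_0(x)$ onto the ball of radius $a_0\eta_0^{-1/2}$ about the origin. Hence $\langle v_1(x),Y_1(x)-Y_1(y)\rangle\ge0$. As $v_1$ is bounded, this single step is an admissible first block in Lemma 10.

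For $n\ge1$, we join $Z_{n-1}$ to $Z_n$ by two applications of Lemma 9. The first has length $K_n$, total angle $\pi/2$, and

$$U=Z_{n-1},\qquad W=\frac{a_{n-1}}{L_n}A_n[\varphi_{n-1}-\pi/2].$$

The ranges of $U$ and $W$ are orthogonal, and (16) gives the required comparison of distances. This block ends at $\rho_nW$.

The second has length $K_n'$, total angle $\pi/2-\varphi_{n-1}+\varphi_n\in(0,\pi/2)$, and

$$U'=\rho_nW,\qquad W'=\frac{\rho_na_{n-1}}{L_n}A_n[\varphi_{n-1}].$$

The ranges are again orthogonal, and the corresponding distances are equal. This block ends at $(\rho_n\rho_n'a_{n-1}/L_n)A_n[\varphi_n]=Z_n$. Thus $Y_{k_n}=Z_n$ for $n\ge1$.

*Step 4: one objective.* In both applications we may take $R^2=2a_0^2/\varepsilon_n$ and $\Delta=4a_0$. Both blocks therefore have squared size

$$\delta_{(n)}^2=\frac{1782\,a_0^2}{\varepsilon_nm_n^2}.$$

With the first choice in (14), $\delta_{(n)}^2=O(1/m_n)$, which is summable. With the second, $k_n\delta_{(n)}^2=O(\sqrt{k_n}/m_n)$, so (9) holds.

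Lemma 10 now supplies the objective on $H'\oplus H'\oplus\mathbf R\cong H\oplus H\oplus\mathbf R^3$. After a translation in $\mathbf R^3$, the starting point is $(x,\mu x,0)$. The first part of (13) follows from Step 2. The second is an equality for $n=0$. For $n\ge1$ it follows from (15), because $a_n\sqrt{1+\eta_n}\le a_nL_n\le a_0$. □

**Theorem 13.** *Let $H\ne\{0\}$, and let $\{k_n\}$ be a schedule with $m_n\ge7$ for all $n$.*

(i) *Every bounded nonexpansive iteration in $H$ can be embedded in some GPA along $\{k_n\}$ if and only if $s_1<\infty$.*

(ii) *Every bounded nonexpansive iteration in $H$ can be embedded along $\{k_n\}$ in some GPA with $\inf_Df>-\infty$ if and only if $s_2<\infty$.*

*Each condition is already necessary for the iteration $X_nx=(-1)^nx$ on $C=\{\xi,-\xi\}$, where $\|\xi\|=1$. This iteration cannot be embedded in a solvable GPA along any schedule.*

*Proof.* Sufficiency is Theorem 12. The last assertion holds because the orbits of a solvable GPA converge weakly [1].

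Suppose that the stated iteration is embedded, and let $u_j=z_j(\xi)-z_j(-\xi)$. Then

$$\|u_{k_n}-u_{k_{n-1}}\|\ge c:=4/\|\Pi\|.$$

The numbers $\ell_n=\|u_{k_{n-1}}\|^2-\|u_{k_n}\|^2$ are nonnegative and summable. Proposition 5(ii) and Cauchy–Schwarz give

$$c^2\le4\gamma m_n\ell_n. \tag{17}$$

Hence $s_1<\infty$, which proves (i).

Now suppose also that $\inf_Df>-\infty$. In the notation of Lemma 11, Proposition 5(iii) gives $\sum M_j<\infty$. For $n\ge2$ put $\nu_n=M_{k_{n-1}}-M_{k_n+1}$. Each difference $M_j-M_{j+1}$ occurs in at most two of these numbers, so

$$\sum_{n\ge2}k_{n-1}\nu_n\le2\sum_jj(M_j-M_{j+1})\le2\sum_jM_j<\infty. \tag{18}$$

For an integer $1\le r\le m_n$, divide $[k_{n-1},k_n]$ into $r$ intervals with integer endpoints and lengths between $1$ and $2m_n/r$. Apply (11) on each interval, take square roots, and add. Cauchy–Schwarz yields

$$c\le\sqrt{r\ell_n}+\sqrt{8\Gamma m_n^2\nu_n/r}. \tag{19}$$

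Let $q_n=32\Gamma m_n^2\nu_n/c^2$. If $q_n\le m_n$, the choice $r=\max\{1,\lceil q_n\rceil\}$ in (19) gives $c^2/4\le(q_n+1)\ell_n$. If $q_n>m_n$, then (17) gives $c^2\le4\gamma q_n\ell_n$. Since $\ell_n\to0$, it follows that $\liminf q_n\ell_n>0$. Thus there is a constant $B$ such that, for all large $n$,

$$\frac{\sqrt{k_{n-1}}}{m_n}\le B\sqrt{\ell_n}\,\sqrt{k_{n-1}\nu_n}.$$

The right side is summable by (18) and Cauchy–Schwarz.

It remains to replace $k_{n-1}$ by $k_n$. If $k_n\le2k_{n-1}$, this costs at most a factor $\sqrt2$. For the other indices, $\sqrt{k_n}/m_n\le2/\sqrt{k_n}$, and $k_n$ at least doubles from one such index to the next. Hence $s_2<\infty$. □

**Remark 14.** The schedule $k_n=7n^3$ serves all bounded nonexpansive iterations, while $7n^2$ does not. For objectives bounded below, $7n^5$ serves and $7n^4$ does not.

Multiplying an admissible schedule by a large integer makes $\mu$ arbitrarily small. Conversely, if mappings $X_n$ satisfy (13) for arbitrarily small $\mu$, then they satisfy (3), because the step (2) is nonexpansive. Thus (3) is exactly the condition for such embeddings of a uniformly bounded family.

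We now turn to solvable problems. Self-contractedness is a known property of the proximal-gradient method with small steps [13]. The next theorem shows that, up to linear images, it is the only restriction on a single bounded orbit.

**Theorem 15.** *For a sequence $\{x_n\}\subset H$, the following are equivalent.*

(i) *It can be embedded in a solvable GPA along some schedule.*

(ii) *It is the image, under a bounded linear map, of a bounded self-contracted sequence in some Hilbert space.*

(iii) *It can be embedded in a solvable gradient method (2) along some schedule.*

*Proof.* Clearly (iii) implies (i).

Assume (i). The orbit $\{z_j\}$ is bounded by Proposition 5(ii). For $l\ge j$ we have $F_l\le F_j$, so (5) gives

$$\|z_j-z_l\|^2\le\|z_{j-1}-z_l\|^2+2e_j.$$

Let $\{\mathbf e_i\}$ be the standard basis of $\ell^2$. Then the sequence $\bigl(z_j,\sum_{i>j}\sqrt{2e_i}\,\mathbf e_i\bigr)$ is bounded and self-contracted, as are its subsequences. This proves (ii).

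Assume (ii), and let $\{y_n\}$ be the self-contracted sequence. By appending the coordinate $2^{-n}$, we may suppose that

$$2\Bigl\langle y_{n-1}-y_n,\frac{y_{n-1}+y_n}{2}-y_l\Bigr\rangle=\|y_{n-1}-y_l\|^2-\|y_n-y_l\|^2\ge4^{-n},\qquad l\ge n. \tag{20}$$

Fix $n$. For $K\ge3$ put $\theta=\pi/K$, $c=\cos\theta$, and

$$o=\frac{c^Ky_{n-1}+y_n}{1+c^K},\qquad h=\frac{y_{n-1}-y_n}{1+c^K}.$$

Since $c^K\to1$, (20) allows us to choose $K$ so that $\langle h,o-y_l\rangle\ge0$ for all $l\ge n$. Adjoin a new orthogonal copy of $\ell^2$, and join $y_{n-1}$ to $y_n$ by the polygon

$$p_i=o+c^i(\cos i\theta\;h+\sin i\theta\;\|h\|\mathbf e_n),\qquad0\le i\le K.$$

Its edge

$$p_{i-1}-p_i=c^{i-1}\sin\theta\,(\sin i\theta\;h-\cos i\theta\;\|h\|\mathbf e_n)$$

is orthogonal to $p_i-o$. This formula also shows that the polygon projects into the segment $[y_{n-1},y_n]$ of the original space.

We claim that every later vertex $p$ satisfies

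$$\langle p_{i-1}-p_i,p_i-p\rangle=\langle p_{i-1}-p_i,o-p\rangle\ge0.$$

For a vertex $p_{i'}$ of the same polygon, this inner product is a positive multiple of $\sin(i'-i)\theta$. For a vertex of a later polygon, it is a nonnegative multiple of $\langle h,o-p\rangle$, which is nonnegative by the choice of $K$.

Concatenate the polygons, renumber their vertices $p_0,p_1,\dots$, and append the coordinate $2^{-i}$ to $p_i$. The resulting polygon is bounded, and its edges $d_i=p_{i-1}-p_i$ satisfy

$$\langle d_i,p_i-p_{i'}\rangle\ge\kappa_i:=2^{-2i-1},\qquad i'>i.$$

Choose positive integers $J_i$ recursively, growing so fast that $\sum_{i'>i}\|d_{i'}\|^2/J_{i'}\le\kappa_i/J_i$ for every $i$. Let $\{z_j\}$ traverse edge $i$ in $J_i$ equal steps.

We check (6) for a step on edge $i$. The remaining steps on that edge contribute equally to both sides, so we disregard them. If $z_l$ lies at a fraction $t$ of edge $i+1$, the left side is at least $t\kappa_i/J_i$, and the right side is $t\|d_{i+1}\|^2/J_{i+1}$. If $z_l$ lies on a later edge, the left side is at least $\kappa_i/J_i$, and the right side is at most $\sum_{i'>i}\|d_{i'}\|^2/J_{i'}$. Thus (6) holds.

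By Lemma 7, $\{z_j\}$ is an orbit of a gradient method. A nonexpansive self-mapping of a Hilbert space with a bounded orbit has a fixed point, so the objective has a minimizer. Discarding the added coordinates and applying the linear map in (ii) proves (iii). □

## 4. Applications

Theorem 15 yields explicit tests, with critical variation exponent $2$.

**Corollary 16.** *Let $\{x_n\}\subset H$.*

(i) *If $\{x_n\}$ can be embedded in a solvable GPA, there is a constant $B$ such that*

$$\sum_{i=1}^N|\langle x_{n_i}-x_{n_{i-1}},\xi\rangle|\le B\sqrt N\,\|\xi\| \tag{21}$$

*for all $\xi\in H$, all $N$, and all $n_0<\dots<n_N$.*

(ii) *If, for some $1\le p<2$, the sums $\sum_i\|x_{n_i}-x_{n_{i-1}}\|^p$ over increasing indices are uniformly bounded, then $\{x_n\}$ can be embedded in a solvable gradient method.*

*Proof.* (i) Write $x_n=\Pi y_n$, where $\{y_n\}$ is self-contracted with diameter $\Delta$. Put

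$$d_i=y_{n_i}-y_{n_{i-1}},\qquad\omega_i(n)=\|y_{n_{i-1}}-y_n\|^2-\|y_{n_i}-y_n\|^2.$$

For $n\ge n_{l-1}$, the numbers $\omega_i(n)$ with $i<l$ are nonnegative and have sum at most $\Delta^2$. Since $2\langle d_i,d_l\rangle=\omega_i(n_l)-\omega_i(n_{l-1})$, we get $\sum_{i<l}|\langle d_i,d_l\rangle|\le\Delta^2$. Hence $\|\sum_i\pm d_i\|^2\le3N\Delta^2$ for every choice of signs. This gives (21) with $B=\sqrt3\,\Delta\|\Pi\|$.

(ii) Let $t_n$ be the supremum of the sums in the hypothesis over indices at most $n$, with $t_0=0$. The sequence $\{t_n\}$ is bounded, and $\|x_n-x_m\|^p\le t_n-t_m$ for $m<n$. Linear interpolation therefore gives a compactly supported, $(1/p)$-Hölder function $\phi:\mathbf R\to H$ with $\phi(t_n)=x_n$.

Choose $1/2<\sigma<1/p$. The Hölder bound shows that $\iint\|\phi(s)-\phi(t)\|^2|s-t|^{-1-2\sigma}\,ds\,dt<\infty$. Thus $|\omega|^\sigma\hat\phi(\omega)$ is square integrable, and $\hat\phi$ is integrable. In $L^2(\mathbf R;\mathbf C)$, consider the screw curve of von Neumann and Schoenberg [16],

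$$y(t)(\omega)=(e^{\mathrm it\omega}-1)|\omega|^{-\sigma}.$$

By scaling, $\|y(t)-y(s)\|^2$ is a constant multiple of $|t-s|^{2\sigma-1}$. Hence the sequence $(y(t_n),1)$ is bounded and self-contracted. Fourier inversion gives

$$x_n=x_0+\frac1{2\pi}\operatorname{Re}\int|\omega|^\sigma\hat\phi(\omega)\,y(t_n)(\omega)\,d\omega,$$

which is a bounded real-linear function of $(y(t_n),1)$. Apply Theorem 15. □

For example, the sequence $(-1)^n(n+1)^{-b}$ can be embedded in a solvable GPA when $b>1/2$ and cannot when $0<b<1/2$.

We return to viscosity methods. Let $U_n,V_n,W_n$ be nonexpansive self-mappings of a closed convex subset of $H$, let $Q$ be a contraction of that set, and let $\beta_n\in[0,1]$. Consider

$$x_n=U_n\bigl(\beta_nQV_nx_{n-1}+(1-\beta_n)W_nV_nx_{n-1}\bigr). \tag{22}$$

The scheme [2, (30)] has this form when its objective is defined on $H$ and its regularization parameters satisfy $\lambda\le2/(L+\alpha_n)$. There $V_n$ consists of the equilibrium resolvent and the nested convex combinations, $W_n$ is the regularized gradient-projection step, and $U_n$ is the final relaxed step. Its orbits are bounded when a common solution exists [2, Lemma 15].

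**Theorem 17.**

(i) *Suppose that (22) has a bounded orbit, and let $C$ be a nonempty bounded set of starting points. Then (22) on $C$ is embedded, along $k_n=7n^5$, in one gradient method on $H\oplus H\oplus\mathbf R^3$ whose objective is bounded below.*

(ii) *There is a strongly convergent sequence of the form (22) in a separable Hilbert space, with $\beta_n\downarrow0$ and $\sum\beta_n=\infty$, that cannot be embedded in any solvable GPA along any schedule.*

*Proof.* (i) Each step of (22) is nonexpansive, so the orbits starting in $C$ are uniformly bounded. Theorem 12 applies.

(ii) Regard complex $\ell^2$ as a real Hilbert space. For $s\ge1$ let $q_s=32^s$, and let $A$ multiply coordinate $s$ by $\mathrm i\tan(\pi/q_s)$. The operator $A$ is bounded and skew-adjoint, and $J=(I+A)^{-1}$ is the resolvent of the monotone bifunction $\langle Ax,y-x\rangle$. Take

$$V_n=J,\qquad U_n=W_n=I,\qquad Q=0,\qquad\beta_n=1-\Bigl(\frac n{n+1}\Bigr)^{1/8},\qquad x_0=(2^{-s})_{s\ge1}.$$

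Then $x_n=(n+1)^{-1/8}J^nx_0\to0$ in norm.

Fix $s$ and write $q=q_s$. At the times $n=tq$, $0\le t\le q$, coordinate $s$ of $x_n$ equals

$$(-1)^t\,2^{-s}(tq+1)^{-1/8}\cos^{tq}(\pi/q).$$

Its absolute value is at least $c\,2^{-s}q^{-1/4}$ for an absolute constant $c>0$. Inequality (21) with $N=q$ would give $c\,2^{-s}q^{3/4}\le Bq^{1/2}$, that is, $c\,2^{s/4}\le B$. This fails for large $s$. □

**Remark 18.** We record the scope of these results.

(a) The objective in Theorem 12 is built from the whole iteration. The theorem describes what the gradient method can do; it does not provide a cheaper way to run (22).

(b) The bound $m_n\ge7$ is used only in the construction. The necessity arguments hold for every schedule.

(c) Theorem 15 and Corollary 16 concern individual sequences. We do not characterize the families that can be embedded simultaneously in a solvable GPA, and we leave the case $p=2$ of Corollary 16(ii) undecided.
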